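# The size of worst case instances for the Goemans–Williamson MAX CUT algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

There are graphs on which the expected cut of the Goemans–Williamson algorithm is arbitrarily close to $\alpha=0.87856\ldots$ times the optimum. How close can a graph with $n$ vertices come, if the algorithm may be handed any optimal solution of its relaxation? We show that no finite weighted graph attains $\alpha$, but that the least possible excess over $\alpha$ is doubly exponentially small, namely $2^{-2^{n^{\Theta(1)}}}$. If all valid constraints are added to the relaxation, it becomes $2^{-n^{\Theta(1)}}$. For simple unweighted graphs and the basic relaxation, it is the squared distance from the critical inner product $-0.68915\ldots$ to the nearest fraction with denominator at most $n$, up to constant factors and a polylogarithmic change in $n$.

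## 1 Introduction

In the MAX CUT problem we are given a graph with nonnegative edge weights and seek a cut of maximum weight. The algorithm of Goemans and Williamson [GW95] solves a semidefinite relaxation, which assigns a unit vector to each vertex, and splits these vectors by a random hyperplane. The expected weight of the resulting cut is at least $\alpha=\min_{0<\theta\le\pi}\frac2\pi\frac{\theta}{1-\cos\theta}$ times the optimum. The minimum occurs at $\theta_0=2.3311\ldots$, which satisfies $\tan(\theta_0/2)=\theta_0$. We call $\eta_0=\cos\theta_0=-0.68915\ldots$ the *critical inner product*.

Karloff [Kar99] proved that this analysis is tight. He exhibited Johnson graphs with no integrality gap, and with an optimal solution in which all edges have the same inner product $\eta$, close to $\eta_0$. Alon and Sudakov [AS00] did the same with Hamming graphs. Alon, Sudakov and Zwick [ASZ02] combined Hamming graphs with expanders to cover every relative size of the maximum cut. Their solutions satisfy all *valid constraints*, that is, all linear inequalities on the inner products that hold for $\pm1$ assignments.

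In each of these constructions $\eta$ is rational, and the number of vertices $n$ is at least exponential in its denominator. They therefore approach $\alpha$ very slowly: by Lemma 3.2 below, their excess over $\alpha$ is at least $2^{-O((\log\log n)^2)}$. Is there an actual worst case instance, one whose ratio equals $\alpha$? If not, how close to $\alpha$ can an instance with $n$ vertices come?

These questions do not seem to have been studied. The closest work we know is that of Tate and Gupta [TG25], who list difficult instances with fewer than a thousand vertices among strongly regular graphs and, using [BCIM18], among Johnson graphs. The integrality gap [FS02], the hardness of approximation [KKMO07] and the effect of bounding the dimension [OV18], [CGL26] concern different quantities.

Let $\alpha_n$ be the infimum of the ratio between the expected cut and the maximum cut, over all weighted graphs with $n$ vertices and all optimal solutions of the relaxation. Let $\beta_n$ be the same infimum when all valid constraints are added to the relaxation. Let $\gamma_n$ be the infimum for simple unweighted graphs and the basic relaxation. Finally, put

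$$\delta(n)=\min\{\,|\eta_0-p/q| \;:\; p,q\in\mathbb Z,\ 1\le q\le n\,\}.$$

We prove that there are constants $c,C>0$ such that, for all large $n$,

$$2^{-2^{Cn^2}}\ \le\ \alpha_n-\alpha\ \le\ 2^{-2^{n^c}},\tag{1}$$

$$2^{-n^{C}}\ \le\ \beta_n-\alpha\ \le\ 2^{-n^{c}},\tag{2}$$

$$c\,\delta(n)^2\ \le\ \gamma_n-\alpha\ \le\ C\,\delta\big(n/(\log n)^C\big)^2.\tag{3}$$

In particular, $\alpha$ is never attained. By (3), the worst behavior on unweighted graphs is governed by the continued fraction of $\eta_0$. Standard facts about convergents give $\gamma_n-\alpha\le n^{-4+o(1)}$ for infinitely many $n$, and $\gamma_n-\alpha\ge cn^{-4}$ for infinitely many $n$. The estimate $\gamma_n-\alpha=n^{-4+o(1)}$ holds along all $n$ if and only if $\eta_0$ has irrationality exponent 2, as almost every real number does.

The three upper bounds come from one construction. We first give unequal weights to the coordinates of a Hamming graph, which reduces its size from exponential to polynomial in the denominator. We then couple five such graphs with a small group, so that the smallest eigenvalue of the resulting Cayley graph records the outcome of a computation. For (2) and (3) this computation is a single division. For (1) it is an evaluation of $\eta_0$ by the arithmetic-geometric mean. The lower bounds use a transcendence measure and, for (3), complementary slackness.

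Section 2 reviews the algorithm, and Section 3 proves the lower bounds. Section 4 presents the construction and the upper bounds in (2) and (3). Section 5 proves the upper bound in (1), and Section 6 contains some remarks.

As in the earlier constructions, our results concern the expected value of the rounded cut. They are asymptotic, and we have not tried to optimize the constants.

## 2 The approximation algorithm for the MAX CUT problem

Let $G=(V,E)$ be a loopless graph on $V=\{1,\dots,n\}$ with at least one edge and with positive real edge weights $w_{ij}$. Isolated vertices are allowed. The basic relaxation is

$$z^*=\max\Big\{\sum_{ij\in E}w_{ij}\frac{1-X_{ij}}2\ :\ X\succeq0,\ X_{ii}=1\text{ for all }i\Big\}.$$

Adding all valid constraints amounts to requiring that $X$ be a convex combination of the matrices $xx^t$, $x\in\{-1,1\}^n$. For both relaxations $z^*\ge OPT\ge w(E)/2$, where $OPT$ is the weight of a maximum cut. Rounding an optimal solution $X$ gives a cut of expected weight $E[W]=\sum w_{ij}\arccos(X_{ij})/\pi$. The *ratio* of the instance $(G,X)$ is $E[W]/OPT$.

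Put $\psi(x)=\frac1\pi\arccos x-\alpha\frac{1-x}2$. Then

$$E[W]-\alpha\cdot OPT=\sum_{ij\in E}w_{ij}\psi(X_{ij})+\alpha\,(z^*-OPT).\tag{4}$$

The function $\psi$ is nonnegative on $[-1,1]$ and vanishes only at $\eta_0$ and at 1. Also $\psi''(\eta_0)>0$, and $\psi(x)$ has order $\sqrt{1-x}$ near 1. Hence

$$\psi(x)=\Theta\big((x-\eta_0)^2\big)\ \text{ for }x\le\tfrac12,\qquad \psi(x)=\Omega(1-x)\ \text{ for }x>\tfrac12.\tag{5}$$

Call an edge *long* if $X_{ij}\le1/2$, and *short* otherwise. A short edge contributes less than a quarter of its weight to $z^*$. As $z^*\ge w(E)/2$, the long edges carry at least a third of the total weight.

We call $G$ an *$\eta$-graph* if $OPT=z^*=\frac{1-\eta}2w(E)$ for the basic relaxation, and there is a feasible $X$ with $X_{ij}=\eta$ on every edge. This $X$ is optimal. For $\eta<0$, (4) and (5) show that its ratio is

$$\alpha+\Theta\big((\eta-\eta_0)^2\big).\tag{6}$$

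We shall use the eigenvalue bound ([MP90]; see also [ASZ02, Lemma 3.2]): if all weighted degrees are 1 and all eigenvalues of the adjacency matrix are at least $\eta$, then $z^*\le\frac{1-\eta}2w(E)$.

Throughout, $c$ and $C$ denote positive constants whose values may change from line to line, and $\log$ is to base 2.

## 3 Lower bounds for instances of a given size

**Theorem 3.1** *For all sufficiently large $n$,*

$$\alpha_n-\alpha\ge2^{-2^{Cn^2}},\qquad\beta_n-\alpha\ge2^{-Cn^4\log^2n},\qquad\gamma_n-\alpha\ge c\,\delta(n)^2.$$

We need the following weak form of a theorem of Nesterenko and Waldschmidt [NW96, Theorem 1]. For every complex $\theta\ne0$ there is a constant $C$ such that, if $a$ and $b$ are algebraic numbers of logarithmic Weil height at most $h$ which generate a field of degree $d$, then

$$|e^\theta-a|+|\theta-b|\ge\exp\big(-Cd^5(h+1)^2\big).$$

**Lemma 3.2** *If $\eta$ is a real algebraic number of degree $d$ and logarithmic height $h$, then $|\eta-\eta_0|\ge\exp(-Cd^5(h+1)^2)$.*

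**Proof.** We may assume that $|\eta-\eta_0|\le0.1$. Take

$$\theta=i\theta_0,\qquad a=\eta+i\sqrt{1-\eta^2},\qquad b=i\sqrt{(1-\eta)/(1+\eta)}.$$

The numbers $a,b$ generate a field of degree $O(d)$ and have height $O(h+1)$. Since $\theta_0=\tan(\theta_0/2)=\sqrt{(1-\eta_0)/(1+\eta_0)}$, we have $|e^\theta-a|+|\theta-b|=O(|\eta-\eta_0|)$. $\square$

**Proof of Theorem 3.1.** Consider first a weighted instance $(G,X)$, for either relaxation, with $w(E)=1$ and with ratio at most $\alpha+\kappa^3$, where $\kappa>0$ is small. By (4), $\sum w_{ij}\psi(X_{ij})\le\kappa^3$.

Let $F$ be the set of edges with $|X_{ij}-\eta_0|\le\kappa$. By (5), the long edges outside $F$ have total weight $O(\kappa)$, and the short edges contribute $O(\kappa^3)$ to $z^*$. Thus

$$w(F)\ge\frac14,\qquad z^*\le w(F)\frac{1-\eta_0}2+O(\kappa).$$

Let $\eta(F)$ be the minimum of $\max_{ij\in F}Y_{ij}$ over all feasible $Y$. (For the basic relaxation, $1-1/\eta(F)$ is the vector chromatic number of $F$ [KMS98].) The matrix $X$ shows that $\eta(F)\le\eta_0+\kappa$, and the minimizing $Y$ shows that $z^*\ge w(F)(1-\eta(F))/2$. Therefore

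$$|\eta(F)-\eta_0|=O(\kappa).$$

For the basic relaxation, the half line $[\eta(F),\infty)$ is defined by an existential formula with $n^2$ quantified variables, the coordinates of the vectors. Its polynomials are quadratic, with coefficients $0,\pm1$. By quantifier elimination [BPR06, Chapter 14], it is also defined by sign conditions on univariate integer polynomials of degree and bit size $2^{O(n^2)}$. Hence $\eta(F)$ is algebraic, with degree and logarithmic height $2^{O(n^2)}$.

With all valid constraints, $\eta(F)$ is the value of a linear program in the coefficients of the convex combination. This program has $|F|+1\le n^2$ rows, with entries $0,\pm1$. So $\eta(F)$ is rational, with denominator at most $(n^2)!$. In both cases Lemma 3.2 gives the required lower bound on $\kappa$.

Now let $G$ be simple and unweighted, with adjacency matrix $A$ and degrees $d_i$, and discard its isolated vertices. By semidefinite duality there is a matrix $S=A+\operatorname{diag}(y)\succeq0$ with $SX=0$. The diagonal of this equation gives $y_i=-\sum_{j\sim i}X_{ij}$.

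Let $x\in\{-1,1\}^n$ be a maximum cut. Then $x^tSx=4(z^*-OPT)$. Since $|y_i|\le d_i$, we have $0\preceq S\preceq2\operatorname{diag}(d)$, and consequently

$$\sum_i\frac{(Sx)_i^2}{d_i}\le2x^tSx=8(z^*-OPT).$$

Put $r_{ij}=X_{ij}-\eta_0$ on long edges and $r_{ij}=X_{ij}-1$ on short edges, so that $r_{ij}^2=O(\psi(X_{ij}))$. Let $q_i$ be the number of long edges at $i$. The number $x_i(Sx)_i-y_i$ is an integer, and hence so is

$$q_i\eta_0+x_i(Sx)_i+\sum_{j\sim i}r_{ij}.$$

It follows that $q_i\delta(n)\le|(Sx)_i|+\sum_{j\sim i}|r_{ij}|$. Square this, divide by $d_i$, and sum over $i$. By Cauchy–Schwarz and (4),

$$\delta(n)^2\sum_i\frac{q_i^2}{d_i}\ \le\ 16(z^*-OPT)+4\sum_{ij\in E}r_{ij}^2\ =\ O\big(E[W]-\alpha\cdot OPT\big).$$

At least a third of the edges are long, so $\sum q_i^2/d_i\ge(\sum q_i)^2/\sum d_i\ge2|E|/9$. Dividing by $OPT\le|E|$ completes the proof. $\square$

## 4 Small instances with a rational inner product

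Fix $0<\sigma\le1/40$ and let $I=[-1+20\sigma,-20\sigma]$. In this section the constants may depend on $\sigma$.

**Theorem 4.1** *Let $D$ be a sufficiently large integer and let $\eta\in I$ be a multiple of $1/D$. Then there are a weighted $\eta$-graph with at most $(\log D)^C$ vertices and a simple unweighted $\eta$-graph with at most $D(\log D)^C$ vertices. In both, the solution with inner product $\eta$ on every edge can be chosen to satisfy all valid constraints.*

Take $\sigma=1/100$, so that $\eta_0$ is interior to $I$. The upper bound in (2) then follows from (6), with $D=\lfloor2^{n^{1/C}}\rfloor$ and $|\eta-\eta_0|\le1/D$. The upper bound in (3) follows by taking for $\eta$ the best approximation to $\eta_0$ with denominator at most $n/(\log n)^C$.

The size of the simple graph is optimal up to the logarithmic factor. Indeed, in the notation of the last proof, a simple $\eta$-graph has $Sx=0$, so $d_i\eta$ is an integer for every $i$.

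We begin with an estimate for Krawtchouk polynomials, of the kind used in [AS00].

**Lemma 4.2** *Let $K$ be sufficiently large. Let $\omega$ be uniformly distributed over the vectors in $\{-1,1\}^K$ whose coordinates have a given average $x$, where $|x|\le1-\sigma$. If $2\le|J|\le K-2$, then $|E\prod_{i\in J}\omega_i|\le x^2+\sigma$.*

**Proof.** Complementing $J$ affects only the sign, so assume $|J|\le K/2$. Fix $\ell$ with $\big(\frac{1+(1-\sigma)^2}2\big)^\ell\le\sigma/2$. As $K\to\infty$, any $2\ell$ coordinates become independent with mean $x$, uniformly in $x$. Thus for $|J|<\ell$ the expectation is $x^{|J|}+o(1)$.

If $|J|\ge\ell$, match $\ell$ coordinates in $J$ with $\ell$ coordinates outside it. Swapping the entries of the first matched pair on which $\omega$ is not constant is a sign reversing involution. So the expectation is bounded in absolute value by the probability that $\omega$ is constant on every pair, which is $\big(\frac{1+x^2}2\big)^\ell+o(1)\le\sigma$. $\square$

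Fix such a $K\ge16/\sigma$ which is divisible by 4. Let $\Omega_0$ be the group of vectors in $\{-1,1\}^K$ with an even number of minus signs. Every character of $\Omega_0$ is trivial, or is a coordinate, or is one of the products in Lemma 4.2. We refer to the factors of $\Omega_0^L$ as *blocks*.

The next lemma is our replacement for the Hamming graph. Its group has only $q^{O(1)}$ elements.

**Lemma 4.3** *Let $q$ be a positive integer, $L=\lfloor\log q\rfloor+1$ and $\Omega=\Omega_0^L$. There is a convex combination $\varphi$ of the coordinate functions on $\Omega$ such that, for every multiple $x$ of $1/q$ with $|x|\le1-2\sigma$, some distribution $\nu_x$ on $\Omega$ has the following properties.*

*(i) $\varphi=x$ on the support of $\nu_x$.*

*(ii) Every coordinate has mean $x$.*

*(iii) $\nu_x$ is the average of $q$ distributions. In each of them the blocks are independent, and each block is uniform over the vectors with some given average, which is within $\sigma$ of $x$.*

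**Proof.** Put $m_j=\lfloor q/2^{j-1}\rfloor-\lfloor q/2^j\rfloor$ for $1\le j\le L$. Then $\sum m_j=q$, $m_L=1$ and $m_{j-1}\le3m_j$. In $\varphi$, give each coordinate of block $j$ the weight $m_j/(Kq)$. Let $\tau=K(1-x)/4$, and note that $q\tau$ is an integer.

For $j=1,\dots,L$ in turn we choose integers $d_j(1),\dots,d_j(q)$. Write $r_j(u)=\sum_{i\le j}m_i(d_i(u)-\tau)$, with $r_0=0$. We maintain the conditions

$$|r_j(u)|<m_j,\qquad\sum_ur_j(u)=0.$$

At step $j$, the $q$ numbers $\tau-r_{j-1}(u)/m_j$ have the integer sum $q\tau$. Round each of them up or down so as to preserve this sum, and call the results $d_j(u)$. The conditions are maintained, and $|d_j(u)-\tau|\le4$. At the end $r_L(u)$ is an integer of absolute value less than 1, so it is zero. We have obtained

$$\sum_jm_jd_j(u)=q\tau\ \text{ for every }u,\qquad\sum_ud_j(u)=q\tau\ \text{ for every }j.$$

To sample from $\nu_x$, choose $u$ uniformly and then put $2d_j(u)$ minus signs at random in block $j$, independently for each $j$. The two identities give (i) and (ii), and (iii) holds because $16/K\le\sigma$. $\square$

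Let $H$ be a finite group with identity $e$. We identify a formal sum $S=\sum_hS(h)h$ with the matrix $(S(g^{-1}g'))_{g,g'\in H}$. A real function $F$ on $H$ is *positive definite* if $F(e)=1$ and $\sum_hF(h)h\succeq0$. Note that if $h^2=e$, then $h$ is a symmetric permutation matrix and $-e\preceq h\preceq e$.

Suppose we are given a number $s\in[0,1]$ and positive definite functions $F_1,F_2,F_3$ on $H$. A *relation* is a tuple $(h;c_1,c_2,c_3,b,b')$, with $h^2=e$, such that

$$c_1F_1(h)+c_2F_2(h)+c_3F_3(h)+b+b's=0.$$

A *certificate of size $M$ for $s$* consists of such a group, of order at most $M$, three such functions, and finitely many relations $(h_j;c_{j1},c_{j2},c_{j3},b_j,b'_j)$ with multipliers $y_j\ge0$. The coefficients must be integers of absolute value at most $M$, the multipliers must have sum at most $M$, and we require that

$$\sum_jy_jb_j=s,\qquad\sum_jy_jb'_j=-1,\qquad S_a:=\sum_jy_jc_{ja}h_j\succeq0\quad(a=1,2,3).\tag{7}$$

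**Lemma 4.4** *Suppose that $s$ has a certificate of size $M$, and that $\eta=(p+s)/Q\in I$, where $M$, $p$ and $Q\ge CM^2$ are integers. Then some weighted Cayley graph of a group $\mathbb Z_2^m\times H$ of order $Q^{O(1)}$ is an $\eta$-graph, with a solution given by a positive definite function on this group. If $\eta$ and all the $y_j$ are multiples of $1/D$, then the weights of the generators, normalized to have sum 1, have a common denominator between $D$ and $DQ^{O(1)}$.*

**Proof.** Let $T$ be a large integer constant, and apply Lemma 4.3 with $q=2MTQ$. On $\Gamma=\Omega^5\times H$ define

$$\Phi(\omega_+,\omega_-,\omega_1,\omega_2,\omega_3,h)=\frac1{T+3}\Big(T\,\frac{1+s}2\varphi(\omega_+)+T\,\frac{1-s}2\varphi(\omega_-)+\sum_{a=1}^3\varphi(\omega_a)F_a(h)\Big).$$

This is a convex combination of positive definite functions. So $X=(\Phi(g^{-1}g'))_{g,g'\in\Gamma}$ is a feasible solution.

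*The generators.* We first choose a random relation. With probability $2M(T+3)y_j/Q$, take the $j$-th relation of the certificate, with its coefficients divided by $2M$. These probabilities have a sum $Y\le\sigma/4$. With the remaining probability, take the *plain* relation $(e;\xi,\xi,\xi,-3\xi,0)$. Here $\xi$ is one of two consecutive multiples of $1/Q$, chosen at random so as to have mean $\eta/(1-Y)$.

Given the chosen relation $(h;c_1,c_2,c_3,b,b')$, put

$$x_\pm=\frac1T\Big((T+3)\frac{p\pm1}Q+b\pm b'\Big),\qquad x_a=c_a\quad(a=1,2,3).$$

All five numbers are multiples of $1/q$. Since $|b|,|b'|\le3$ and $T,Q$ are large, $x_+$ and $x_-$ are within $\sigma$ of $\eta$, and in particular are negative. The other three are within $\sigma$ of $\eta$ if the relation is plain, and have absolute value at most $1/2$ otherwise.

Sample the five components of $\omega\in\Omega^5$ independently from the corresponding distributions $\nu_x$, and let $g=(\omega,h)$. By Lemma 4.3(i) and the definition of a relation,

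$$(T+3)\Phi(g)=(T+3)\frac{p+s}Q+b+b's+\sum_ac_aF_a(h)=(T+3)\eta.$$

Thus $g$ is never the identity, while $g^2$ always is. The formal sum $A=E[g]$ is therefore the adjacency matrix of a loopless weighted Cayley graph with all degrees 1. On each of its edges $X$ has the value $\eta$.

*The eigenvalues.* By (7), $E[b]=(T+3)s/Q-3\eta$ and $E[b']=-(T+3)/Q$. Hence

$$E[x_\pm]=\eta.$$

Also by (7),

$$E[x_ah]=\eta e+\frac{T+3}QS_a\succeq\eta e.$$

The matrix $A$ decomposes into the blocks $A_\chi=E[\chi(\omega)h]$, one for each character $\chi$ of $\Omega^5$. We claim that $A_\chi\succeq\eta e$ for all $\chi$.

If $\chi$ is a coordinate of $\omega_a$, then $A_\chi=E[x_ah]$ by Lemma 4.3(ii), and the claim holds. If $\chi$ is a coordinate of $\omega_\pm$, then $A_\chi=E[x_\pm h]\succeq E[x_\pm]e=\eta e$, because $x_\pm<0$ and $h\preceq e$.

Let $\chi$ be any other nontrivial character, and put $\rho=|\eta|$. Either $\chi$ restricts to a coordinate on two different blocks, or Lemma 4.2 applies to its restriction to some block. By Lemma 4.3(iii), its mean conditioned on a plain relation has absolute value at most

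$$(\rho+2\sigma)^2+\sigma\le\rho^2+5\sigma\le\rho-5\sigma,$$

where we used $\rho(1-\rho)\ge10\sigma$. So the plain relations contribute to $A_\chi$ a scalar matrix which is at least $(\eta+5\sigma)e$. This is clearly true for the trivial character as well. The other relations contribute a matrix of norm at most $Y\le\sigma$, and the claim follows.

The eigenvalue bound now gives $z^*\le\frac{1-\eta}2w(E)$. Any coordinate of $\omega_+$ is a $\pm1$ valued character of $\Gamma$ whose mean on the generators is $\eta$. It defines a cut of weight exactly $\frac{1-\eta}2w(E)$, so we have an $\eta$-graph.

Finally, suppose that $\eta$ and the $y_j$ are multiples of $1/D$. Then the probability of each relation is a multiple of $1/(DQ)$. For the plain relations this holds because, if the two values of $\xi$ are $k/Q$ and $(k+1)/Q$, the second has probability $Q\eta-k(1-Y)$. The probabilities in each $\nu_x$ are multiples of $1/(q\,K!^L)$, and $q\,K!^L=Q^{O(1)}$. $\square$

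We obtain certificates from semidefinite programs of the form

$$\min\ \ell_0(Z,x)\quad\text{subject to}\quad\ell_j(Z,x)=0\ \ (j\ge1),\quad Z\succeq0,$$

where $x$ is a vector of free variables and the $\ell_j$ are affine functions with rational coefficients. Such a program is *$N$-bounded, with value $s$*, if the following hold.

- It can be written down with at most $N$ bits.
- There are a feasible point $(Z^*,x^*)$, real numbers $y_j$ and a matrix $S\succeq0$ such that $\langle S,Z^*\rangle=0$ and, identically in $Z$ and $x$,
$$\ell_0=s+\langle S,Z\rangle+\sum_{j\ge1}y_j\ell_j.\tag{8}$$
- All its coefficients, and all entries of $Z^*,x^*,y$ and $S$, have absolute value at most $N$.

**Lemma 4.5** *If $s\in[0,1]$ is the value of an $N$-bounded program, $N\ge2$, then $s$ has a certificate of size $N^{O(1)}$. If $s\in[0,1]$ is a multiple of $1/D$, $D\ge4$, then it has a certificate of size $(\log D)^{O(1)}$ in which $H$ is a power of $\mathbb Z_2$ and all multipliers are multiples of $1/D$.*

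**Proof.** *Step 1: coordinates for $Z$.* Let $r$ be a power of 2 with $N<r\le2N$. After scaling by $N^2$ and padding, we may assume that $Z$ has order $r$ and that $\operatorname{tr}Z^*=1$. Here $S$ is padded with zeros, and $Z^*$ receives one new diagonal entry.

Let $P$ be the real Pauli group of order $2r^2$. It consists of the $r\times r$ matrices that are, up to sign, tensor products of copies of

$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

Each $U\in P$ is either antisymmetric, or symmetric with square equal to the identity. Up to sign, these matrices form an orthogonal basis of the space of $r\times r$ matrices.

Substitute $Z=\frac1{2r}\sum_Ut_UU$, with one variable $t_U$ for each symmetric $U\in P$. The matrix $Z^*$ is obtained from $t_U^*=\operatorname{tr}(UZ^*)$. Add a variable $t$, with value $t^*=s$, and the equation $\ell_0-t=0$. By (8), a linear combination of the left sides of our equations, with multipliers of size $N^{O(1)}$, is identically equal to

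$$\frac1{2r}\sum_U\operatorname{tr}(US)\,t_U+s-t.\tag{9}$$

*Step 2: short equations.* Each left side is a factor of size $N^{O(1)}$ times an expression $2^{-m}\sum_in_iz_i$. Here $m\le N^{O(1)}$, the $n_i$ are integers with $|n_i|<2^m$, and each $z_i$ is a variable or the constant 1.

Evaluate this expression by Horner's rule, starting from the least significant bits of the $|n_i|$. This takes a sequence of assignments $u'=u\pm z_i$ and $u'=u/2$. For each assignment introduce a new variable $u'$ and the equation $u'-u\mp z_i=0$ or $2u'-u=0$. Require the last variable to be zero.

The expression is a linear combination of the left sides of these equations, with coefficients $\pm2^{-k}$, $0\le k\le m$. We thus have $N^{O(1)}$ equations, each with at most three terms, and a solution with entries of size $N^{O(1)}$. A combination of them, with multipliers of size $N^{O(1)}$, still equals (9). By changing the signs of equations we make the multipliers nonnegative.

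*Step 3: a positive definite function.* Let $x_1,\dots,x_k$ be all the variables other than $t$ and the $t_U$. Choose a positive integer $B$ with $\sum|x_i^*|\le B\le N^{O(1)}$. Let $A$ be a power of $\mathbb Z_2$, of order $N^{O(1)}$, with distinct nonidentity elements $a_1,\dots,a_k$. Define $f$ on $A$ by $f(e)=1$, $f(a_i)=x_i^*/B$, and $f=0$ elsewhere. It is positive definite by diagonal dominance.

For every $R\succeq0$ the matrix $(\operatorname{tr}(U^{-1}U'R))_{U,U'\in P}$ is positive semidefinite, being the Gram matrix of the matrices $UR^{1/2}$. It follows that

$$F(U,a)=\operatorname{tr}(UZ^*)f(a)$$

is positive definite on $H_0=P\times A$, and that $\hat S=\frac1{2r}\sum_U\operatorname{tr}(US)\,(U,e)\succeq0$.

We have $t_U^*=F(U,e)$ and $x_i^*=BF(e,a_i)$. So the $j$-th equation takes the form

$$\sum_{a=1}^3c_{ja}F(h_{ja})+b_j+b_j's=0,$$

with $h_{ja}^2=e$ and with integer coefficients of absolute value at most $2B$. Unused terms have $c_{ja}=0$ and $h_{ja}=e$. If $y_j$ now denotes the multiplier of this equation, then (9) gives

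$$\sum_jy_jb_j=s,\qquad\sum_jy_jb'_j=-1,\qquad\sum_{j,a}y_jc_{ja}h_{ja}=\hat S.$$

*Step 4: the certificate.* Let $H=H_0^3$ and $F_a(h_1,h_2,h_3)=F(h_a)$. The $j$-th equation is a relation at $(h_{j1},h_{j2},h_{j3})$. The first two conditions of (7) hold, and the relations added below do not affect them.

Let $\bar S_a$ be the image of $S_a$ under projection to the $a$-th factor, so that $\bar S_1+\bar S_2+\bar S_3=\hat S$. For $a=2,3$ and each term $yh$ of $\bar S_a$, add the relation $\operatorname{sign}(y)(F_1-F_a)=0$ at $(h,h,h)$, with multiplier $|y|$. Now $\bar S_1=\hat S$ and $\bar S_2=\bar S_3=0$.

Next, for every $a$ and every term $yh$ of $S_a$, write $h=h'h''$, where $h'$ lies in the $a$-th factor and $h''$ in the product of the other two. Add the relations $F_a(e)-1=0$ and $1-F_a(h'')=0$, each with multiplier $|y|$. The term $yh$ becomes

$$yh+|y|(e-h'')=yh'+(|y|e-yh')(e-h'').$$

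The last product is positive semidefinite, since its factors are positive semidefinite and commute. The terms $yh'$ add up to a copy of $\bar S_a$. Hence $S_a\succeq0$, and we have a certificate of size $N^{O(1)}$.

For the second assertion, run the same proof with $r=1$, $P=\{\pm1\}$, $S=0$ and the single equation $s-t=0$. In Step 2 write

$$s-t=\frac{2^m}D\cdot2^{-m}\big((Ds)\cdot1-D\cdot t\big),\qquad D<2^m\le2D.$$

All multipliers are then multiples of $1/D$, and Steps 3 and 4 preserve this. $\square$

**Proof of Theorem 4.1.** Let $M=(\log D)^{O(1)}$ be the bound in the second part of Lemma 4.5, and choose $Q=(\log D)^{O(1)}$ with $Q\ge CM^2$. Put $p=\lfloor Q\eta\rfloor$ and $s=Q\eta-p$, which is a multiple of $1/D$. Lemmas 4.5 and 4.4 give a weighted $\eta$-graph on a group $\Gamma=\mathbb Z_2^m$ of order $(\log D)^{O(1)}$. A positive definite function on $\Gamma$ is a convex combination of $\pm1$ valued characters, so the solution satisfies all valid constraints.

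To get a simple graph we replace vertices by clouds, as in [ASZ02], and join the clouds by random Cayley graphs, as in [AR94]. The generators $g\in\Gamma$ have weights $m_g/d$, where the $m_g$ are integers with sum $d$ and $D\le d\le D(\log D)^{O(1)}$. Let $\Gamma'$ be a power of $\mathbb Z_2$ with $d\le|\Gamma'|<2d$. For each $g$, choose independently a random set $U_g\subseteq\Gamma'$ of size $m_g$. Let $G$ be the simple Cayley graph of $\Gamma\times\Gamma'$ with generators $(g,u)$, $u\in U_g$.

The eigenvalues of $G$, divided by its degree $d$, are

$$\frac1d\sum_g\chi(g)\sum_{u\in U_g}\chi'(u),$$

where $\chi$ and $\chi'$ range over the characters of $\Gamma$ and $\Gamma'$. For trivial $\chi'$ these are the eigenvalues of the weighted graph, which were shown to be at least $\eta$. For nontrivial $\chi'$ the sum has mean zero. By Hoeffding's bound for sampling without replacement [Hoe63], it is less than $\eta$ with probability at most $\exp(-d\eta^2/2)$. There are fewer than $2d|\Gamma|$ characters, so for some choice of the sets all these eigenvalues are at least $\eta$.

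The vectors and the maximum cut of the weighted graph lift to $G$. By the eigenvalue bound, $G$ is an $\eta$-graph. $\square$

## 5 Weighted instances with a doubly exponentially small excess

**Theorem 5.1** *For every sufficiently large $k$ there are a number $\eta$ with $|\eta-\eta_0|=O(2^{-2^k})$ and a weighted $\eta$-graph with $k^{O(1)}$ vertices.*

By (6), this gives the upper bound in (1). We keep $\sigma=1/100$.

The first lemma turns a system of equations into a graph. Expressing a difference by one primal and one dual semidefinite program is an idea of Tarasov and Vyalyi [TV08]. Here we must also keep all solutions polynomially bounded, which we do by rescaling the system around its root.

**Lemma 5.2** *Let $N$ be sufficiently large. Let $f$ be a system of $m\le N$ polynomials of degree at most 2 in $m$ variables, with integer coefficients of absolute value at most $N$. Suppose that $f(z)=0$, that $\|z\|\le2^N$, and that the Jacobian satisfies $\|f'(z)^{-1}\|\le2^N$. If $\eta=z_1\in I$, then there is a weighted $\eta$-graph with $N^{O(1)}$ vertices.*

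**Proof.** Let $Q\le2^N$ be a positive integer, $p=\lfloor Q\eta\rfloor$ and $s=Q\eta-p$. We show that $s$ is the value of an $N^{O(1)}$-bounded program, with an exponent independent of $Q$. The lemma then follows from Lemmas 4.5 and 4.4, on taking for $Q$ a sufficiently large fixed power of $N$.

Let $\epsilon=2^{-CN}$, with $C$ a large integer. Let $\tilde z$ be a rational point of bit size $N^{O(1)}$ with $\|\tilde z-z\|\le\epsilon$. Then $J=f'(\tilde z)$ is invertible and $\|J^{-1}\|\le2^{N+1}$. Define

$$g(\xi)=\epsilon^{-1}J^{-1}f(\tilde z+\epsilon\xi)=g(0)+\xi+g^{(2)}(\xi).$$

This system has rational coefficients of bit size $N^{O(1)}$. The coefficients of its quadratic part $g^{(2)}$ have absolute value at most $2^{-N}$.

The point $\xi^*=(z-\tilde z)/\epsilon$ satisfies $g(\xi^*)=0$ and $\|\xi^*\|\le1$. Hence $\|g(0)\|\le2$ and $\|g'(\xi^*)^{-1}\|\le2$. Also

$$s=\tilde s+\lambda\xi_1^*,$$

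where $\tilde s=Q\tilde z_1-p$ and $\lambda=Q\epsilon$ are rational, $|\tilde s|\le2$ and $\lambda\le1$.

For $\mu\in\{0,\lambda\}$ put $V_\mu=\|\xi^*\|^2+\mu\xi_1^*$, so that $s=\tilde s+V_\lambda-V_0$. Let $y^\mu$ solve $g'(\xi^*)^ty^\mu=2\xi^*+\mu e_1$, where $e_1$ is the first unit vector. Then $\|y^\mu\|\le6$. The polynomial

$$\|\xi\|^2+\mu\xi_1-V_\mu-\sum_iy_i^\mu g_i(\xi)$$

vanishes at $\xi^*$ together with its gradient. Its quadratic part is positive definite, since $g^{(2)}$ is small. It is therefore nonnegative everywhere.

Represent a quadratic polynomial by the symmetric matrix of the corresponding form in $(1,\xi)$. Let $E_0$, $C_\mu$ and $G_i$ represent $1$, $\|\xi\|^2+\mu\xi_1$ and $g_i$, and let $Z^*=(1,\xi^*)(1,\xi^*)^t$. We have shown that

$$S_\mu:=C_\mu-V_\mu E_0-\sum_iy_i^\mu G_i\succeq0,\qquad\langle S_\mu,Z^*\rangle=0.$$

Consider the following program, in which $Z$ and $Z'$ are the diagonal blocks of one positive semidefinite matrix, and $v$ and the $u_i$ are free:

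$$\begin{array}{ll}\min&\tilde s+\langle C_\lambda,Z\rangle-v\\[2pt] \text{s.t.}&\langle E_0,Z\rangle=1,\qquad\langle G_i,Z\rangle=0\quad(1\le i\le m),\\[2pt]&Z'=C_0-vE_0-\sum_iu_iG_i.\end{array}$$

Modulo the linear constraints, taken with multipliers of size $O(1)$, we have

$$\langle C_\lambda,Z\rangle=V_\lambda+\langle S_\lambda,Z\rangle,\qquad\langle Z^*,Z'\rangle=V_0-v.$$

So the objective equals $s+\langle S_\lambda,Z\rangle+\langle Z^*,Z'\rangle$, which is an identity of the form (8). Both inner products vanish at the feasible point $Z=Z^*$, $Z'=S_0$, $v=V_0$, $u=y^0$, with zero off-diagonal blocks. All coefficients and all entries of these solutions are $O(1)$, as required. $\square$

It remains to compute $\eta_0$. We use the arithmetic-geometric mean, following Brent [Bre76] and Salamin [Sal76]. That this method gives short straight line programs for exponentially many digits of transcendental constants was observed in [ABKM09]. We need a version which never divides by, or takes the root of, a very small number.

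**Lemma 5.3** *For every sufficiently large $k$, a number $\eta$ with $|\eta-\eta_0|=O(2^{-2^k})$ can be computed from 1 by $O(k^2)$ real operations $+,-,\times,\div,\sqrt{\ \cdot\ }$. All intermediate values have absolute value at most $2^{O(k)}$, and all divisors and radicands have absolute value at least $2^{-O(k)}$.*

**Proof.** Compute $\epsilon_j=2^{-2^{k-j}}$, $0\le j\le k$, by repeatedly squaring $\epsilon_k=1/2$. Write $\epsilon=\epsilon_0$. Let $M(a_0,b_0)$ be the common limit of the sequences

$$a_{j+1}=\frac{a_j+b_j}2,\qquad b_{j+1}=\sqrt{a_jb_j}.$$

We use two classical facts; see [BB87, Chapters 1 and 2]. First, for $a_0=1$ and $b_0=1/\sqrt2$,

$$\tilde\pi:=\frac{4a_{k+1}^2}{1-\sum_{j=1}^k2^{j+1}(a_j^2-b_j^2)}=\pi+O(\epsilon).$$

This takes $O(k)$ operations of the allowed kind. Second, for $0<x<1$,

$$\frac{\pi}{2M(1,x)}=A(x^2)\ln\frac4x+B(x^2),$$

where $A$ and $B$ are power series converging in the unit disc, with $A(0)=1$ and $B(0)=0$. By analytic continuation this remains true for $|x|<1$, $\operatorname{Re}x>0$, if all square roots are taken in the right half plane. Taking imaginary parts gives, uniformly for $2\le u\le3$,

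$$2\arctan u=-\pi\operatorname{Im}\frac1{M(1,\epsilon(1+iu))}+O(\epsilon).\tag{10}$$

We now evaluate this mean. In the right half plane, $\operatorname{Re}\sqrt{ab}\ge\sqrt{\operatorname{Re}a\cdot\operatorname{Re}b}$ and $|\sqrt a-\sqrt b|\le|\sqrt a+\sqrt b|$. The second inequality and a direct calculation give

$$|a_{j+1}-b_{j+1}|\le\frac{|a_j-b_j|}2,\qquad|a_{j+1}-b_{j+1}|=\frac{|a_j-b_j|^2}{4|a_{j+1}+b_{j+1}|}.\tag{11}$$

During the first $k$ steps write $b_j=\epsilon_jc_j$, and compute

$$a_{j+1}=\frac{a_j+\epsilon_jc_j}2,\qquad c_{j+1}=\sqrt{a_jc_j},\qquad a_0=1,\quad c_0=1+iu.$$

By induction $a_j$ and $c_j$ have modulus at most 4 and real part at least $2^{-j}$. From step $k$ on we use the ordinary recursion, and the real parts of $a_j$ and $b_j$ remain at least $\mu=2^{-k-1}$.

By the first part of (11), after $k+4$ further steps $|a_j-b_j|\le\mu$. By the second part, each step replaces $|a_j-b_j|/(8\mu)$ by at most its square. So for $m=3k+4$,

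$$|a_m-M|\le|a_m-b_m|\le8\mu\cdot8^{-2^k},\qquad\Big|\frac1{a_m}-\frac1M\Big|=O(\epsilon).$$

Complex square roots are computed by

$$\operatorname{Re}\sqrt w=\sqrt{(|w|+\operatorname{Re}w)/2},\qquad\operatorname{Im}\sqrt w=\frac{\operatorname{Im}w}{2\operatorname{Re}\sqrt w}.$$

All the roots we take have real part at least $\mu$. Hence all real divisors and radicands are at least $2^{-O(k)}$. By (10), we can compute $2\arctan u$ to within $O(\epsilon)$ using $O(k)$ allowed operations.

The number $\theta_0\in(2,3)$ is a simple root of $u-2\arctan u$, whose derivative is $(u^2-1)/(u^2+1)$. Apply Newton's method, with the exact derivative and our approximation to the arctangent, starting from a fixed rational number sufficiently close to $\theta_0$. Each step turns an error $t$ into an error $O(t^2+\epsilon)$. After $k$ steps we have $|u-\theta_0|=O(\epsilon)$. Since $\theta_0=\tan(\theta_0/2)$, the number $\eta=(1-u^2)/(1+u^2)$ is within $O(\epsilon)$ of $\cos\theta_0$. $\square$

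**Proof of Theorem 5.1.** Introduce one variable for each value in the computation of Lemma 5.3, and one equation of the form

$$z_i=1,\qquad z_i=z_a\pm z_b,\qquad z_i=z_az_b,\qquad z_iz_b=z_a\qquad\text{or}\qquad z_i^2=z_a,$$

where $a,b<i$. At the computed point the Jacobian is a triangular matrix of order $O(k^2)$. Its entries have absolute value at most $2^{O(k)}$, and its diagonal entries have absolute value at least $2^{-O(k)}$. By Cramer's rule its inverse has norm $2^{O(k^3)}$. Renumber the variables so that the output comes first, and apply Lemma 5.2 with $N=O(k^3)$. $\square$

## 6 Concluding remarks

It is pointed out in [ASZ02] that a tight instance may have other optimal solutions, which round better. The upper bound in (1) holds even for graphs whose relaxation has a unique optimal solution, so no choice of solver avoids it.

To see this, start with the vectors of an instance $(G,X)$. Add an orthonormal basis $e_1,e_2,\dots$ of their span and all the vectors $(e_i+e_j)/\sqrt2$, $i<j$, obtaining $v_1,\dots,v_m$ with $m=O(n^2)$. Let $S$ be the orthogonal projection onto the space of linear dependencies among these vectors. Form a graph $G'$ with vertices $i$ and $\bar i$, for $1\le i\le m$. For $i<j$, give the weight $|S_{ij}|$ to the edges $ij$ and $\bar i\bar j$ if $S_{ij}>0$, and to the edges $i\bar j$ and $\bar ij$ if $S_{ij}<0$. Give each edge $i\bar i$ a large weight $T$.

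If $i$ and $\bar i$ receive the unit vectors $p_i+u_i$ and $p_i-u_i$, then the weighted sum of the inner products along the edges of $G'$ is a constant plus

$$\sum_{i,j}S_{ij}u_i^tu_j+\sum_{i,j}|S_{ij}|p_i^tp_j+2T\sum_i\|p_i\|^2.$$

This is minimal exactly when all $p_i$ vanish and $u_i=Lv_i$ for a linear map $L$. The added vectors force $L$ to be an isometry. Thus $G'$ has a unique optimal Gram matrix, which extends $X$, and the same is true of $G+\epsilon G'$ for every $\epsilon>0$. As $\epsilon\to0$ the ratio tends to that of $(G,X)$.

We have not determined the powers of $n$ in (1) and (2), and we do not know whether the logarithmic factor in (3) can be removed. It would also be interesting to decide whether $\gamma_n-\alpha$ is bounded below by a power of $1/n$. Theorem 3.1 and Lemma 3.2 give only $2^{-O(\log^2n)}$. By (3), a polynomial bound holds if and only if $\cos\theta_0$ is not a Liouville number.

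## References

[ABKM09] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen, and P.B. Miltersen. On the complexity of numerical analysis. *SIAM Journal on Computing*, 38:1987–2006, 2009.

[AR94] N. Alon and Y. Roichman. Random Cayley graphs and expanders. *Random Structures & Algorithms*, 5:271–284, 1994.

[AS00] N. Alon and B. Sudakov. Bipartite subgraphs and the smallest eigenvalue. *Combinatorics, Probability & Computing*, 9:1–12, 2000.

[ASZ02] N. Alon, B. Sudakov, and U. Zwick. Constructing worst case instances for semidefinite programming based approximation algorithms. *SIAM Journal on Discrete Mathematics*, 15:58–72, 2002.

[BB87] J.M. Borwein and P.B. Borwein. *Pi and the AGM.* Wiley, 1987.

[BCIM18] A.E. Brouwer, S.M. Cioabă, F. Ihringer, and M. McGinnis. The smallest eigenvalues of Hamming graphs, Johnson graphs and other distance-regular graphs with classical parameters. *Journal of Combinatorial Theory, Series B*, 133:88–121, 2018.

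[BPR06] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry.* Second edition, Springer, 2006.

[Bre76] R.P. Brent. Fast multiple-precision evaluation of elementary functions. *Journal of the ACM*, 23:242–251, 1976.

[CGL26] H.-C. Chang, S. Ghoshal, and E. Lee. Max Cut with small-dimensional SDP solutions. arXiv:2604.13971, 2026.

[FS02] U. Feige and G. Schechtman. On the optimality of the random hyperplane rounding technique for MAX CUT. *Random Structures & Algorithms*, 20:403–440, 2002.

[GW95] M.X. Goemans and D.P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42:1115–1145, 1995.

[Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[Kar99] H. Karloff. How good is the Goemans–Williamson MAX CUT algorithm? *SIAM Journal on Computing*, 29:336–350, 1999.

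[KKMO07] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 37:319–357, 2007.

[KMS98] D. Karger, R. Motwani, and M. Sudan. Approximate graph coloring by semidefinite programming. *Journal of the ACM*, 45:246–265, 1998.

[MP90] B. Mohar and S. Poljak. Eigenvalues and the max-cut problem. *Czechoslovak Mathematical Journal*, 40:343–352, 1990.

[NW96] Yu. Nesterenko and M. Waldschmidt. On the approximation of the values of exponential function and logarithm by algebraic numbers. *Mat. Zapiski*, 2:23–42, 1996. English version: arXiv:math/0002047.

[OV18] F.M. de Oliveira Filho and F. Vallentin. On the integrality gap of the maximum-cut semidefinite programming relaxation in fixed dimension. arXiv:1808.02346, 2018.

[Sal76] E. Salamin. Computation of $\pi$ using arithmetic-geometric mean. *Mathematics of Computation*, 30:565–570, 1976.

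[TG25] R. Tate and S. Gupta. Comparison of hyperplane rounding for Max-Cut and quantum approximate optimization algorithm over certain regular graph families. arXiv:2509.24108, 2025.

[TV08] S.P. Tarasov and M.N. Vyalyi. Semidefinite programming and arithmetic circuit evaluation. *Discrete Applied Mathematics*, 156:2070–2078, 2008.
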